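# The optimal time horizon in KL for Diffusion Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion Flow Matching (DFM) joins a base distribution to a target by Brownian bridges of duration $T$, and samples with $N$ Euler steps. For $T=1$, Gentiloni Silveri, Conforti and Durmus proved that the discretization error in Kullback–Leibler divergence is $O(1/N)$ when the coupling and its score have eighth moments. We determine how far this rate can be improved, for the same algorithm and under the same assumptions, by choosing $T$. In every dimension $d\ge2$, the best worst-case rate is exactly $N^{-7/4}$, and it is reached only for $T\asymp N^{-3/4}$. With moments of order $p\in(6,8]$ it is $N^{-(p+6)/8}$, so the order eight cannot be lowered without loss. The obstruction is a coupling whose straight-line motions average to a lattice of vortices, which the Euler scheme empties. The matching upper bound needs neither early stopping nor a Lipschitz drift.

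## 1. Introduction

Flow Matching generates samples from a target $\nu^\star$ by transporting a base distribution $\mu$ along learned dynamics. In its diffusive version [1, 3], one draws two endpoints from a coupling $\pi$ of $\mu$ and $\nu^\star$ and joins them by a Brownian bridge. One then learns the drift of a Markov process with the same marginals and runs its Euler scheme.

For score-based models, the time horizon must be long enough to forget the data. DFM has no such constraint, since its continuous-time dynamics are exact for every horizon $T>0$. The horizon only sets the amount of noise, and the limit $T\to0$ corresponds to deterministic Flow Matching.

The analysis of [1] takes $T=1$ and bounds the KL error by the drift-approximation error plus a multiple of the step size. With horizon $T$ the step size is $T/N$, so a shorter horizon might give better accuracy at the same cost. The extension in [1, Remark 6] does not decide this, because its constant involves the score of $\pi$ relative to the heat kernel, which blows up as $T\to0$. We show that shortening the horizon does help, and we find where it stops helping.

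**Our contribution.** Consider the eighth-order assumptions of [1].

- Theorem 1 gives two lower bounds for the output of the sampler run with the exact drift. The first is of order $\min\{N^{-5/2}/T,\ 1/N\}$ for $T\le N^{-3/4}$. The second is of order $\min\{T/N,1\}$ for all $T$.
- Theorem 2 gives the upper bound $C(\varepsilon^2+T/N)$ for $N^{-3/4}\le T\le1$. Here $\varepsilon^2$ is the drift error and $C$ does not depend on $T$.

Thus a discretization error $\eta^2$ costs of order $\eta^{-8/7}$ steps in the worst case, compared with $\eta^{-2}$ in [1, 2]. We prove both theorems for every order of integrability $p\in(6,8]$.

**Notation.** We identify measures with their densities. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\varphi_\gamma$ for the density of $\mathrm N(0,\gamma^2\mathrm{Id})$. The relation $u\lesssim v$ means $u\le Cv$, and $u\asymp v$ means $u\lesssim v\lesssim u$. Constants may depend on the parameters $d,p,K$ below, but never on $N$, $T$ or $\pi$.

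## 2. Diffusion Flow Matching with horizon $T$

### 2.1. The interpolated process

We rescale $[0,T]$ to $[0,1]$. Let $(X_0,X_1)\sim\pi$, let $B$ be an independent Brownian motion, and set
$$V=X_1-X_0,\qquad I_t=X_0+tV,\qquad W_t=\sqrt{2T}\,(B_t-tB_1),\qquad X^{\rm I}_t=I_t+W_t .$$
Each coordinate of $W_t$ has variance $2Tt(1-t)$. Denote the density of $X^{\rm I}_t$ by $\rho^{\rm I}_t$.

### 2.2. Mimicking drift and Euler scheme

The mimicking drift is $\beta_t(x)=\mathbb E[(X_1-x)/(1-t)\mid X^{\rm I}_t=x]$. Equivalently,
$$\begin{aligned}\beta_t(x)&=\mathbb E[V\mid X^{\rm I}_t=x]+\frac{\mathbb E[I_t\mid X^{\rm I}_t=x]-x}{1-t}\\&=\mathbb E[V\mid X^{\rm I}_t=x]+2Tt\,\nabla\log\rho^{\rm I}_t(x).\end{aligned}\tag{1}$$
Put $h=1/N$, $t_k=kh$ and $\sigma^2=2Th$. Given estimates $\hat\beta_k$ of $\beta_{t_k}$, the sampler is
$$Y_0\sim\mu,\qquad Y_{k+1}=Y_k+h\hat\beta_k(Y_k)+\sigma\xi_{k+1},\tag{2}$$
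where the $\xi_k$ are independent standard Gaussian vectors. We write $\nu_k$ for the law of $X^{\rm I}_{t_k}$ and $\hat\nu_k$ for the law of $Y_k$. In particular, $\nu_N=\nu^\star$.

## 3. Main results

### 3.1. Lower and upper bounds

Fix $p\in(6,8]$ and $K>0$.

**H1.** $\mathbb E|X_0|^p+\mathbb E|X_1|^p\le K$.

**H2.** The coupling has a positive $C^1$ density, and $\int|\nabla\log\pi|^p\,d\pi\le K$.

For $p=8$ these are the integrability conditions of [1, 2]. The scores of $\mu$ and $\nu^\star$ are conditional expectations of the score of $\pi$, so they need no separate bound.

**H3.** $\sum_{k<N}\varepsilon_k^2\le\varepsilon^2$, where $\varepsilon_k^2=\frac hT\int|\hat\beta_k-\beta_{t_k}|^2\,d\nu_k$.

This is assumption H3 of [1] written on $[0,T]$, where the step is $Th$ and the drift is $\beta/T$.

Let $\mathcal R_p(N,T)$ be the supremum of $\mathrm{KL}(\nu^\star|\hat\nu_N)$ over couplings satisfying H1 and H2, when the drift is exact, that is, $\hat\beta_k=\beta_{t_k}$. Set
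$$T_N=N^{-(p-2)/8}.$$

**Theorem 1.** *Let $d\ge2$. There are $K_d$, $N_0(p)$ and $c>0$ such that, for $K\ge K_d$ and $N\ge N_0(p)$:*

*(i) if $0<T\le T_N$, then*
$$\mathcal R_p(N,T)\ge c\min\Big\{\frac{1}{T\,N^{(p+2)/4}},\ \frac1{N^{p/4-1}}\Big\};$$

*(ii) for every $T>0$, $\ \mathcal R_p(N,T)\ge c\min\{T/N,1\}$.*

The two bounds cross at $T_N$. The next result shows that nothing worse happens between $T_N$ and $1$.

**Theorem 2.** *Let $d\ge1$, $N\ge2$ and $T_N\le T\le1$. Under H1, H2 and H3,*
$$\mathrm{KL}(\nu^\star|\hat\nu_N)\le C(d,p,K)\Big(\varepsilon^2+\frac TN\Big).$$

**Corollary 1.** *For $d\ge2$, $K\ge K_d$ and large $N$,*
$$\inf_{T>0}\mathcal R_p(N,T)\asymp N^{-(p+6)/8},$$
*and any sequence of horizons attaining this order satisfies $T\asymp T_N$. For $p=8$, the rate is $N^{-7/4}$ and the horizon is $N^{-3/4}$.*

**Remark 1.** The hard couplings depend on $N$. For $d\ge3$, if the density in H2 is allowed to vanish, they need not depend on $T$: the product of our two examples has error $\gtrsim N^{-(p+6)/8}$ for all $T>0$ simultaneously. The proof of Theorem 2 does not use positivity. In this larger class, adapting $T$ to the coupling therefore does not improve the rate.

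**Remark 2.** A short horizon makes H3 more demanding. If the unit-time error $h\sum_k\int|\hat\beta_k-\beta_{t_k}|^2d\nu_k$ equals $e^2$, then $\varepsilon^2=e^2/T$. For $p=8$ and $e^2\le1/N$, the choice $T=\max\{T_N,e\sqrt N\}$ gives an error $\lesssim N^{-7/4}+e/\sqrt N$. This improves on $e^2+1/N$ whenever $e^2=o(1/N)$.

### 3.2. Related works and comparison with existing literature

*Non-early-stopping setting.* The closest results are [1, Theorem 2] and its refinement [2], which lowers the dimension dependence from $d^4$ to $d^3$. Both are of order $1/N$, and both ask whether less integrability suffices. Corollary 1 gives the exact price of lower integrability, for $6<p<8$, once the horizon is optimized. Theorem 1(i) also shows that the extension to arbitrary horizons mentioned in [2] cannot be uniform as $T\to0$. We do not track the dimension.

*Early stopping and smoothing.* The bounds of Liu et al. [4] and Guan et al. [5] are explicit in the noise level of the sampler, and [5] optimizes this level. Both compare path measures and contain a term of order $h$ that survives as the noise vanishes. Guan et al. also give an example in which the deterministic Euler scheme has infinite KL error. Theorem 1(i) is a quantitative obstruction at positive noise.

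Han [6] proves first-order bounds under a fourth displacement moment at fixed noise, and exhibits one coupling whose early-stopped error is $O(N^{-2})$. Second-order KL bounds are also known for smooth drifts at fixed noise [8] and for early-stopped score-based models [7]. Theorem 1 rules out such a rate for (2) under H1 and H2, whatever the horizon.

*Techniques.* Splitting a step into a deterministic flow followed by noise is borrowed from Jain and Zhang [7]. Correcting a density by its leading error term is in the tradition of Talay and Tubaro [11]. The Euler error of regular Flow Matching fields is studied in [9, 10], and the outward spiral of the explicit Euler method on a rotation is classical. To our knowledge, the vortex coupling and the entropy argument that matches it are new.

### 3.3. The proposed methodology

We describe the ideas for $p=8$.

*Lower bounds.* The assumptions allow a component of mass $L^{-8}$ to move at speed $L$ and to have structure at scale $1/L$. We arrange it in twelve families of parallel lanes. Near the points of a triangular lattice, the average velocity is then a rotation at speed $L$. An Euler step is tangent to a circle, so it increases the squared distance to the centre by about $h^2L^2$. After $N$ steps, discs of radius $1/L$ are empty when $L$ is a large multiple of $N^{1/4}$. The noise refills them only with probability $\exp(-c/(TL^2))$. This costs $L^{-10}/T\asymp N^{-5/2}/T$ in KL.

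For Theorem 1(ii), we give the target a ripple of wavelength $\sqrt{Th}$, which the sampler fails to reproduce.

*Upper bound.* Let $w$ be the velocity in the deterministic part of a step, $\rho$ the density it transports, $D$ the material derivative, and $a=Dw$ the acceleration. The Euler step misses the flow by about $h^2a/2$. Charging this to the noise costs $h^2/T$ in total, which only leads to the rate $N^{-3/2}$. We use instead the identity
$$\frac{\operatorname{div}(\rho a)}{\rho}=D\theta+g,\qquad \theta=\operatorname{div}w,\qquad g=\operatorname{tr}\big((\nabla w)^2\big)+a\cdot\nabla\log\rho.\tag{3}$$
The term $D\theta$ is singular as $T\to0$, but it telescopes in time. The term $g$ is quartic in the displacement and the score, so eighth moments place it in $L^2$. We therefore compare $\hat\nu_k$ with $(1+h\theta/2)\nu_k$, and charge the noise only where their log-ratio is very large.

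## 4. Conclusion

After discretization, the horizon of DFM involves a trade-off. A long horizon blurs the target, and a short one lets the Euler scheme empty parts of it. Under the assumptions of [1], the balance lies at $T\asymp N^{-3/4}$, with error $N^{-7/4}$. Our results concern the uniform Euler scheme (2). They leave open the optimal rate for $d=1$ and for $p\notin(6,8]$, the exact order of $\mathcal R_p$ below $T_N$, and the dependence on $d$.

## Appendix A. Postponed proofs

### A.1. The vortex coupling

In this section $d=2$ and implicit constants are absolute. Let $\Omega=\sqrt{\kappa N}$, where $\kappa\ge1$ is fixed in Lemma 2. We take $N$ large in terms of $\kappa$ and $p$.

Let $e_j=(\cos\frac{j\pi}6,\sin\frac{j\pi}6)$ for $0\le j\le11$, and let $x^\perp$ be the rotation of $x$ by a right angle. The lattice $\mathcal L=20(\mathbb Ze_0+\mathbb Ze_2)$ satisfies $\mathcal L\cdot e_j=\ell_j\mathbb Z$, where $\ell_j=10$ for even $j$ and $\ell_j=10\sqrt3$ for odd $j$.

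Fix three $C^1$ probability densities on $\mathbb R$ whose scores have eighth moments:

- $\psi$, supported in $[0,3]$ and proportional to $y^9$ on $[0,2]$;
- $\chi$, supported in $[1,2]$;
- $\zeta$, supported in $[-11,11]$ and equal to a positive constant on $[-10,10]$.

Normalized ninth powers of suitable Lipschitz functions have these properties. Take independent variables $U\sim\psi$, $U'\sim\zeta$ and $R,R'\sim\chi$, together with $J$ uniform on $\{0,\dots,11\}$ and $M$ uniform on the integers of $[-\Omega,\Omega]$. Define
$$\begin{aligned}\bar X_0&=(\ell_JM+U)\,e_J+\Omega U'\,e_J^\perp,\\ \bar X_1&=(\ell_JM+RU)\,e_J+(\Omega U'+\Omega+R')\,e_J^\perp,\end{aligned}$$
and
$$\pi=(1-\Omega^{-p/2})\,\chi^{\otimes4}+\Omega^{-p/2}\,\mathrm{Law}\big(\Omega^{-1/2}(\bar X_0,\bar X_1)\big).\tag{4}$$

**Lemma 1.** *The density $\pi$ is $C^1$, and its $p$-th moment and that of its score are bounded by an absolute constant.*

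*Proof.* Given $(J,M)$, in shifted orthonormal coordinates, $(\bar X_0,\bar X_1)$ has density
$$\psi(y_0)\,y_0^{-1}\chi(y_1/y_0)\ \Omega^{-1}\zeta(u_0/\Omega)\,\chi(u_1-u_0-\Omega).$$
It is $C^1$, since the factor in $(y_0,y_1)$ is homogeneous of degree eight near the origin. Its score is bounded in $L^8$ uniformly in $\Omega$, because $\mathbb EU^{-8}<\infty$. Also $|\bar X_0|+|\bar X_1|\lesssim\Omega$.

After the contraction in (4), positions and scores thus have $L^p$ norms $\lesssim\Omega^{1/2}$. The weight $\Omega^{-p/2}$ compensates for this. We conclude by convexity of $\pi\mapsto\int|\nabla\pi|^p\pi^{1-p}$. ∎

Assume $T\le T_N$. From here to the end of the proof of Theorem 1(i), we dilate space by $\sqrt\Omega$. This preserves KL and replaces $T$ by
$$\bar T=T\Omega\le\sqrt\kappa\,N^{-(p-6)/8}.\tag{5}$$
Write $\bar\sigma^2=2\bar Th$ and $F_k(y)=y+h\beta_{t_k}(y)$.

Let $\mathcal L_*=\{x_*\in\mathcal L:\Omega/2\le|x_*|\le\Omega\}$, a set of $\asymp\Omega^2$ points. The first component of (4) lies within $O(\sqrt\Omega)$ of the origin, far from $\mathcal L_*$.

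The variable $(1-t+tR)U$ is supported in $[0,6]$. On $[0,2]$ its density is proportional to $y^9\,\mathbb E(1-t+tR)^{-10}$. The variable $\Omega U'+t(\Omega+R')$ has constant density $\zeta(0)/\Omega$ on $[-\Omega-2,\Omega+2]$. Hence, on the disc of radius $2$ around $x_*\in\mathcal L_*$, the family $J=j$ contributes to the law of $I_t$ the density
$$\mathsf z_t\,\big((x-x_*)\cdot e_j\big)_+^9,\qquad \mathsf z_t\asymp\Omega^{-2-p/2},\qquad 0\le t\le1,\tag{6}$$
where $\mathsf z_t$ does not depend on $j$ or $x_*$.

Fix $M_0$ such that $\mathbb E\exp(-M_0(|\xi|\wedge1))\le e^{-7}$ for $\xi\sim\mathrm N(0,1)$.

**Lemma 2.** *There is an absolute choice of $\kappa$ for which the following holds for large $N$. Take $x_*\in\mathcal L_*$ as the origin, and let $1\le k\le N-1$. Let $y=x+\bar\sigma\xi$, and let $(\xi^\parallel,\xi^\perp)$ be the coordinates of $\xi$ in an orthonormal frame in which $x=(|x|,0)$.*

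*(a) If $|y|>1$, then $|F_k(y)|\ge3/4$.*

*(b) If $|y|\le1$, then*
$$|F_k(y)|\ge|x|+\bar\sigma\xi^\parallel+h\big(M_0(|\xi^\perp|\wedge1)-5\big)-Ch\sqrt{\bar T/(1-t_k)} .$$

*Proof.* Write $t=t_k$, $r=|y|$ and $\gamma^2=2\bar Tt(1-t)\le\bar T/2$. Conditional expectations are given $X^{\rm I}_t=y$. We have $V=\Omega E+V'$ with $|E|\le1$ and $|V'|\le4$, where $E=e_J^\perp$ on the second component of (4) and $E=V/\Omega$ on the first.

(a) By (6), $I_t$ lies with probability $\gtrsim\Omega^{-6}$ in the disc of radius $1/8$ around $y/r$. This disc is within distance $r-7/8$ of $y$. Jensen's inequality and Bayes' formula give
$$\exp\frac{\mathbb E[|y-I_t|^2\mid y]}{2\gamma^2}\le\Big(\mathbb E\,e^{-|y-I_t|^2/2\gamma^2}\Big)^{-1}\lesssim\Omega^6e^{(r-7/8)^2/2\gamma^2}.$$
By (5), $|\mathbb E[I_t\mid y]-y|\le r-7/8+o(1)$. Since $h|V|=o(1)$ and $h\le1-t$, the first line of (1) yields $|F_k(y)|\ge7/8-o(1)$.

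(b) A sum over twelve equally spaced angles cancels all harmonics of orders $1$ to $11$. Thus $\sum_j(y\cdot e_j)^{10}$ is a positive multiple of $|y|^{10}$. Taking gradients and using $e_{j+6}=-e_j$, we get
$$Q(y):=\sum_j(y\cdot e_j)_+^9\,e_j^\perp=c_0|y|^8y^\perp,\qquad c_0>0.$$
Also $P(y):=\sum_j(y\cdot e_j)_+^9\asymp|y|^9$. The convolution $|\cdot|^{10}*\varphi_\gamma$ is a homogeneous polynomial of degree five in $(r^2,\gamma^2)$ with positive coefficients. Therefore
$$P*\varphi_\gamma\asymp(r+\gamma)^9,\qquad|\nabla P*\varphi_\gamma|\lesssim(r+\gamma)^8,\qquad\frac{Q*\varphi_\gamma}{P*\varphi_\gamma}(y)=\varpi\,y^\perp,\quad\varpi\asymp\frac1{r+\gamma}.$$

By (6), on the unit disc the three functions $\rho^{\rm I}_t$, $\nabla\rho^{\rm I}_t$ and $\rho^{\rm I}_t\,\mathbb E[E\mid y]$, divided by $\mathsf z_t$, equal $P*\varphi_\gamma$, $\nabla P*\varphi_\gamma$ and $Q*\varphi_\gamma$ up to contributions from distance at least $1$. These contributions are $O(\Omega^6e^{-1/(3\gamma^2)})$, which is at most $\gamma^9/N$ by (5). Hence $\mathbb E[E\mid y]=\varpi y^\perp+O(1/N)$ and $|\nabla\log\rho^{\rm I}_t|\lesssim1/\gamma$. The second line of (1) gives
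$$|F_k(y)|\ge r\sqrt{1+\kappa h\varpi^2}-5h-Ch\sqrt{\bar T/(1-t)}.$$

We may assume $r>0$. Let $\Gamma=r(\sqrt{1+\kappa h\varpi^2}-1)$. Then
$$\Gamma\gtrsim\sqrt\kappa\,r\min\{z,\sqrt z\},\qquad z=\frac h{r^2+\bar T}.$$
Since $y=(|x|+\bar\sigma\xi^\parallel,\bar\sigma\xi^\perp)$, we also have
$$r\ge\bar\sigma|\xi^\perp|,\qquad r\ge|x|+\bar\sigma\xi^\parallel+\Gamma',\qquad\Gamma'=\bar Th(\xi^\perp)^2/r .$$
There are three cases.

- If $r^2\ge\bar T$, then $\Gamma\gtrsim\sqrt\kappa\min\{h/r,\sqrt h\}\ge\sqrt\kappa\,h$.
- If $r^2<\bar T\le h$, then $\Gamma\gtrsim\sqrt\kappa\,r\sqrt{h/\bar T}\ge\sqrt\kappa\,h|\xi^\perp|$.
- If $r^2<\bar T$ and $h<\bar T$, then $\Gamma\gtrsim\sqrt\kappa\,rh/\bar T$, so $\Gamma+\Gamma'\ge2\sqrt{\Gamma\Gamma'}\gtrsim\kappa^{1/4}h|\xi^\perp|$.

For $\kappa$ large, $\Gamma+\Gamma'\ge M_0h(|\xi^\perp|\wedge1)$ in all cases, which proves (b). ∎

### A.2. Proof of Theorem 1

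It suffices to prove (i) in dimension two and (ii) in dimension one. Indeed, for a product with standard Gaussian coordinates the drift splits, and KL can only increase.

**Proof of (i).** Fix $x_*\in\mathcal L_*$ as the origin. For $k\ge1$ write $Y_k=x_k+\bar\sigma\xi_k$, where $x_k=F_{k-1}(Y_{k-1})$. The frame attached to $x_k$ depends only on the past. Hence all the coordinates $\xi_k^\parallel,\xi_k^\perp$ are independent standard Gaussians. Set
$$\Delta_k=\bar\sigma\xi_k^\parallel+h\big(M_0(|\xi^\perp_k|\wedge1)-5\big),\qquad\Sigma_i=\sum_{k=i}^{N-1}\Delta_k+\bar\sigma\xi_N^\parallel .$$
The last terms in Lemma 2(b) add up to at most $2C\sqrt{\bar T}\le1/4$. Moreover $|Y_N|\ge|x_N|+\bar\sigma\xi^\parallel_N$.

Suppose $|Y_N|\le1/4$. If $Y_1,\dots,Y_{N-1}$ all lie in the unit disc, Lemma 2(b) gives $\Sigma_1\le1/2$. Otherwise, let $i-1$ be the last index outside it. Then $|x_i|\ge3/4$ by Lemma 2(a), and Lemma 2(b) gives $\Sigma_i\le-1/4$.

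Let $\lambda=\min\{1/\bar T,N\}$. Since $\lambda h\le1$, Jensen's inequality and the choice of $M_0$ give
$$\mathbb Ee^{-\lambda\Delta_k}\le e^{\lambda^2\bar Th+5\lambda h-7\lambda h}\le e^{-\lambda h},\qquad\mathbb Ee^{-\lambda\bar\sigma\xi^\parallel_N}\le e.$$
By Markov's inequality,
$$\mathbb P(|Y_N|\le1/4)\le e^{2-\lambda/2}+Ne^{1-\lambda/4}.$$

Let $\mathsf A$ be the union of the discs of radius $1/4$ around $\mathcal L_*$. Then $\hat\nu_N(\mathsf A)\lesssim N^2e^{-\lambda/4}$, whereas $\nu^\star(\mathsf A)\asymp N^{-p/4}$ by (6). By (5), $\lambda/\log N\to\infty$. Data processing yields
$$\mathrm{KL}(\nu^\star|\hat\nu_N)\ge\nu^\star(\mathsf A)\Big(\log\frac{\nu^\star(\mathsf A)}{\hat\nu_N(\mathsf A)}-1\Big)\gtrsim N^{-p/4}\lambda,$$
which is the claimed bound.

It remains to make the density positive. In the original coordinates, replace $\pi$ by $(1-\eta)\pi+\eta\,\mathrm N(0,\mathrm{Id})$. By Lemma 1 and convexity, H1 and H2 hold uniformly in $\eta\in(0,1)$. As $\eta\to0$, the drifts converge pointwise at positive grid times, and on $\{\mu>0\}$ at time zero. By Scheffé's lemma, the laws of $(Y_0,\dots,Y_N)$ converge in total variation. Lower semicontinuity of KL transfers the bound to $\mathcal R_p(N,T)$. ∎

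**Proof of (ii).** Take $\omega$ with $\omega^2\ge256/\min\{Th,1\}$. Let $\pi=\mu\otimes\nu^\star$, where
$$\mu=\mathrm N(0,1),\qquad\nu^\star(x)\propto(1-\omega^{-1}\cos\omega x)\,\varphi_1(x).$$
The score of $\nu^\star$ is at most $|x|+2$ in absolute value, so H1 and H2 hold.

We compare with $\pi^\circ=\mu\otimes\mu$. Its drift $\beta^\circ$ is linear, so its Euler output $\hat\nu^\circ$ is a centred Gaussian. Under $\pi^\circ$, the law of $X_1$ given $X^{\rm I}_t$ is Gaussian, with some variance $v$. Under $\pi$ this law is reweighted by $1-\omega^{-1}\cos\omega x_1$. By Gaussian integration by parts, its mean moves by at most $2ve^{-v\omega^2/2}\le2\omega^{-2}$. Thus $|\beta_t-\beta_t^\circ|\le2\omega^{-2}/(1-t)$, and the chain rule gives
$$\mathrm{KL}(\hat\nu_N|\hat\nu^\circ)\le\frac h{4T}\sum_{j\ge1}\frac{4}{\omega^4j^2h^2}\le\frac2{\omega^4Th}\le\frac1{128\,\omega^2}.$$

Since $\int\cos(\omega x)\,d\hat\nu^\circ\ge0$, Pinsker's inequality gives $\int\cos(\omega x)\,d\hat\nu_N\ge-1/(8\omega)$. A direct computation gives $\int\cos(\omega x)\,d\nu^\star\le-1/(4\omega)$. By Pinsker's inequality again, $\mathrm{KL}(\nu^\star|\hat\nu_N)\ge1/(128\omega^2)$. We conclude by taking the smallest admissible $\omega$. ∎

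The choice $\omega^2=256N/T_N$ works for all $T\ge T_N$, while (4) works for all $T\le T_N$. This proves the claim in Remark 1.

### A.3. Preliminary results for the upper bound

Assume H1–H3 and $T_N\le T\le1$. In particular, $T\ge h^{3/4}$. Put $\gamma_k^2=2Tt_k(1-t_k)$ and $\mathcal K_k=\mathrm{KL}(\nu_k|\hat\nu_k)$.

We use the following fact [12, Proposition 8.1.8]. Suppose a weakly continuous curve of probability densities solves $\partial_t\rho+\operatorname{div}(\rho w)=0$ on a compact time interval, where $w$ is $C^1$ and $\iint|w|\rho<\infty$. Then the flow of $w$ exists on the whole interval for almost every starting point under the initial law, and it transports $\rho$.

**Conditional moments.** Let $S=(\nabla_{x_0}+\nabla_{x_1})\log\pi(X_0,X_1)$, and let $Z\sim\mathrm N(0,\mathrm{Id})$ be independent. For $\gamma>0$, let $\rho=\rho_{t,\gamma}$ be the density of $I_t+\gamma Z$. For a polynomial $Y$ in $(V,S,Z)$, define
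$$\langle Y\rangle(t,\gamma,x)=\mathbb E[Y\mid I_t+\gamma Z=x].$$

Let $\mathcal P_n$ be the span of the products $\langle Y_1\rangle\cdots\langle Y_j\rangle$, where the $Y_i$ are monomials whose degrees in $(V,S)$ add up to at most $n$. Define $\mathcal P_n^\circ$ in the same way, using monomials without $Z$. Membership of vectors and matrices is entrywise. For $1\le n\le4$, the inequalities of Hölder and Jensen show that, uniformly in $(t,\gamma)$,
$$\begin{gathered}\text{each element of }\mathcal P_n^\circ\text{ is bounded in }L^{p/n}(\rho),\\ \text{each element of }\mathcal P_n\text{ is bounded in }L^r(\rho)\text{ for }1\le r<p/n.\end{gathered}\tag{7}$$

Set $m=\langle V\rangle$, $s=\nabla\log\rho=-\langle Z\rangle/\gamma$, and
$$D_1=\partial_t+m\cdot\nabla,\qquad D_0=\partial_\gamma+\langle Z\rangle\cdot\nabla .$$

**Lemma 3.** *For $n\le3$, the operators $\gamma\nabla$, $\gamma\partial_\gamma$ and $\gamma D_0$ preserve $\mathcal P_n$, and $\gamma D_1$ maps it into $\mathcal P_{n+1}$. Moreover,*
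$$s\in\mathcal P_1^\circ,\qquad\nabla m\in\mathcal P_2^\circ,\qquad D_1m\in\mathcal P_3^\circ,\qquad D_0m\in\mathcal P_2 .$$

*Proof.* Write $\mathrm{Cov}$ for the conditional covariance. Differentiating the Gaussian kernel gives
$$\begin{aligned}\gamma\nabla\langle Y\rangle&=\langle\nabla_ZY\rangle-\mathrm{Cov}(Y,Z),\\ \gamma\partial_t\langle Y\rangle&=-\langle V\cdot\nabla_ZY\rangle+\mathrm{Cov}(Y,V\cdot Z),\\ \gamma\partial_\gamma\langle Y\rangle&=-\langle Z\cdot\nabla_ZY\rangle+\mathrm{Cov}(Y,|Z|^2).\end{aligned}$$
The fourth moments of $(V,S)$ justify these differentiations. The first claim follows by the product rule.

Translating both endpoints leaves $V$ unchanged. Integration by parts in that direction gives $\nabla(\rho\langle Y\rangle)=\rho\langle YS\rangle$ when $Y$ is a polynomial of degree at most two in $V$ alone. For $Y\in\{1,V_1,\dots,V_d\}$ we also have
$$\partial_t(\rho\langle Y\rangle)=-\operatorname{div}(\rho\langle YV\rangle),\qquad\partial_\gamma(\rho\langle Y\rangle)=\gamma\Delta(\rho\langle Y\rangle).$$
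Hence $s=\langle S\rangle$, $\nabla m=\mathrm{Cov}(V,S)$, $\partial_tm=-\mathrm{Cov}(V,V\cdot S)$ and $\partial_\gamma m=-\mathrm{Cov}(V,S\cdot Z)$. ∎

The next bound is crude. We use it only for a bounded number of steps.

**Lemma 4.** *For $0\le k<N$, $\ \mathcal K_{k+1}\le\mathcal K_k+C(\varepsilon_k^2+Th)$.*

*Proof.* Let $z=I_{t_{k+1}}+W_{t_k}$ and $\Delta W=W_{t_{k+1}}-W_{t_k}$, so that $z+\Delta W\sim\nu_{k+1}$. We can couple $z$ with $x\sim\nu_k$ so that
$$\big\|z-x-h\,\mathbb E[V\mid X^{\rm I}_{t_k}=x]\big\|_2\lesssim h^2.\tag{8}$$
For $k\ge1$, use the flow of $m$ at fixed $\gamma=\gamma_k$. Its acceleration $D_1m$ is bounded in $L^2$, uniformly in $\gamma$. For $k=0$, let $\gamma\to0$ in the resulting Wasserstein bound. This is allowed because $\mathbb E[V\mid X_0+B_{\gamma^2}]\to\mathbb E[V\mid X_0]$ in $L^2$, by martingale convergence. Take $x$ and $\Delta W$ conditionally independent given $z$.

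The increment $\Delta W$ has covariance $\sigma^2(1-h)\mathrm{Id}$. Gaussian regression gives $z=z'-\frac{t_k}{1-h}\Delta W$, with $z'$ independent of $\Delta W$ and $t_k\le1-h$. The law of $z'$ and all its Gaussian convolutions have Fisher information at most $\mathbb E|S|^2$. By de Bruijn's identity, the mutual information of $z$ and $\Delta W$ is at most $\sigma^2\mathbb E|S|^2/2$. Therefore
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Delta W\mid z)\,\big|\,\varphi_\sigma\big)\lesssim Th+h^2 .$$

The mean of any law $\mathsf P$ has squared norm at most $2\sigma^2\mathrm{KL}(\mathsf P|\varphi_\sigma)$. It follows that
$$\mathrm{KL}\big(\mathsf P\,|\,\mathrm N(v,\sigma^2\mathrm{Id})\big)\le2\,\mathrm{KL}(\mathsf P|\varphi_\sigma)+|v|^2/\sigma^2.$$
Apply this conditionally on $(x,z)$, with $v=x+h\hat\beta_k(x)-z$. By (1) and (8), $\mathbb E|v|^2/\sigma^2\lesssim\varepsilon_k^2+Th+h^3/T$. Since $T\ge h$, the chain rule and convexity of KL finish the proof. ∎

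**Flow followed by noise.** Let $N\ge16$ and $1\le k\le N-3$. For $t\in[t_k,t_{k+1}]$, set
$$\gamma(t)^2=2T(t_k-t^2),\qquad b=-\gamma'(t)=2Tt/\gamma(t),\qquad w=m+2Tt\,s,$$
where $m$ and $s$ are evaluated at $(t,\gamma(t))$. Then
$$\gamma(t_k)=\gamma_k,\qquad\gamma(t_{k+1})^2+\sigma^2=\gamma_{k+1}^2,\qquad\gamma(t)\asymp\gamma_k\asymp\gamma_{k+1},\qquad b^2\asymp\frac{Tt_k}{1-t_k}.$$
The densities $\rho_{t,\gamma(t)}$ solve the continuity equation with velocity $w$, and $w=\beta_{t_k}$ at time $t_k$.

From now on, $x\sim\nu_k$, $z$ is the image of $x$ under this flow, and $y=z+\sigma\xi$ with $\xi$ an independent standard Gaussian. Thus $y\sim\nu_{k+1}$. A superscript $-$ denotes evaluation at $(t_{k+1},\gamma(t_{k+1}),z)$.

The material derivative $D$ of the flow acts on $\mathcal P_n$ as $D_1-bD_0$. Let $a=Dw$, and define $\theta$ and $g$ as in (3). That identity follows from $\operatorname{div}(Dw)=D\theta+\operatorname{tr}((\nabla w)^2)$. Put $\theta_k=\operatorname{div}\beta_{t_k}$ and $q=2p/9$.

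**Lemma 5.** *Along the flow, $\|a\|_{p/3}\lesssim1+T/(1-t_k)$. If $t_{k+1}\le1-T$, then also*
$$\|\theta\|_{p/2}+\|\theta_{k+1}(y)\|_{p/2}+\|g\|_{p/4}+\gamma_k\|Da\|_q+\gamma_k\|D\theta\|_q+\gamma_k^2\|D^2\theta\|_q\lesssim1,\tag{9}$$
$$\big\|\theta_{k+1}(y)-\mathbb E[\theta^-\mid y]\big\|_{p/4}\lesssim\frac{\sigma^2}{\gamma_k}+\frac{\sigma^3}{\gamma_k^3}.\tag{10}$$

*Proof.* Since $2Tt=b\gamma$,
$$\nabla w=\nabla m+b\,\gamma\nabla s,\qquad a=D_1m-bD_0m+2Ts+b\,\gamma D_1s-b^2\gamma D_0s .$$
Lemma 3 and (7) give $\|\nabla w\|_{p/2}\lesssim1+b$ and $\|a\|_{p/3}\lesssim1+b^2$.

Now let $t_{k+1}\le1-T$, so that $b\lesssim1$. The bounds on $\theta$, $\theta_{k+1}$ and $g$ follow, using $\|s\|_p\lesssim1$. We have $D\gamma=-b$ and $\gamma Db=2T+b^2$. By Lemma 3, the functions $\gamma Da$, $\gamma D\theta$ and $\gamma^2D^2\theta$ are therefore combinations of elements of $\mathcal P_4$, with coefficients polynomial in $(T,b)$. As $q<p/4$, this proves (9).

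Adding the noise convolves $\rho$ and $\rho w$ with $\varphi_\sigma$. Hence the values of $s$, $w$ and $\operatorname{div}(\rho w)/\rho=\theta+s\cdot w$ after the noise are the conditional expectations, given $y$, of their values before it. Writing $s^+=\nabla\log\nu_{k+1}(y)$ and $w^+=\beta_{t_{k+1}}(y)$, we obtain
$$\theta_{k+1}(y)-\mathbb E[\theta^-\mid y]=\mathbb E\big[(s^--s^+)\cdot(w^--w^+)\mid y\big].$$

Keep $t=t_{k+1}$ fixed, and add the noise continuously, by a Brownian motion run for time $\sigma^2$. Apply Itô's formula to $s$ and to $m+2Tts$ along this path. By Lemma 3, both drifts are $O(\gamma_k^{-2})$ in $L^{p/2}$. The diffusion coefficients are $O(\gamma_k^{-1})$ and $O(1)$ in $L^{p/2}$, respectively. Since $\sigma\lesssim\gamma_k$, the Burkholder–Davis–Gundy inequality gives
$$\|s^--s^+\|_{p/2}\lesssim\sigma/\gamma_k,\qquad\|w^--w^+\|_{p/2}\lesssim\sigma+\sigma^2/\gamma_k^2 .$$
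Hölder's inequality proves (10). ∎

### A.4. Proof of Theorem 2

Set
$$\tau=h^{p/4},\qquad A=Th/\tau\ \ge\ N^{(p-6)/8},\qquad k_*=\max\{1,\lfloor N(1-T)\rfloor\}.$$
Lemma 4 shows that every $\mathcal K_k$ is finite, and it proves the theorem for bounded $N$. We may thus assume $N\ge16$ and $A\ge4$. Then $k_*\le N-2$.

**Step 1: the two ends of the time interval.** For $1\le k\le N-3$, let $\delta=(x+h\hat\beta_k(x)-z)/\sigma$. Denoting by $a_t$ the acceleration along the trajectory, Taylor's formula gives
$$\sigma\delta=h(\hat\beta_k-\beta_{t_k})(x)-\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,a_t\,dt.\tag{11}$$
By the chain rule and Lemma 5,
$$\mathcal K_{k+1}-\mathcal K_k\le\tfrac12\mathbb E|\delta|^2\lesssim\varepsilon_k^2+\frac{h^3}T+\frac{Th}{(N-k)^2}.$$
The range $k_*\le k\le N-3$ contains at most $NT$ indices, so it contributes $O(\varepsilon^2+Th)$. Lemma 4 handles $k=0$, $N-2$ and $N-1$.

It remains to show that $\mathcal K_{k_*}\lesssim\varepsilon^2+Th$, knowing that $\mathcal K_1\lesssim\varepsilon^2+Th$. We may assume $k_*>1$. Below, steps and sums run over $1\le k<k_*$, so that (9) and (10) apply.

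**Step 2: the leading part of the local error.** Let $\alpha=-h^2a^-/(2\sigma)$. Then
$$\mathbb E|\alpha|^{p/3}\lesssim(h^3/T)^{p/6}\le h\tau .\tag{12}$$
The last inequality holds because $T\ge T_N$ and
$$\frac{p(26-p)}{48}-1-\frac p4=\frac{(p-6)(8-p)}{48}\ge0.$$

By Lemma 5, $\|a_t-a^-\|_{p/3}\lesssim1$ and $\|a_t-a^-\|_q\lesssim h/\gamma_k$. Interpolation gives $\mathbb E|a_t-a^-|^2\lesssim(h/\gamma_k)^{2(p-6)/3}$. This exponent is smaller than $2$, and $h/\sqrt T\le h^{5/8}$. Hence (11) yields
$$\sum_k\mathbb E|\delta-\alpha|^2\lesssim\varepsilon^2+\frac{h^2}T\,h^{5(p-6)/12}\le\varepsilon^2+Th,\tag{13}$$
where we used $T^2\ge h^{1+(p-6)/4}$.

**Step 3: splitting the entropy.** Let $u_k=\hat\nu_k/\nu_k$ and $f(u)=u-1-\log u$. Then $\mathcal K_k=\mathbb Ef(u_k(x))$, and
$$u_{k+1}(y)=\mathbb E[u_k(x)\Lambda\mid y],\qquad\Lambda=e^{\delta\cdot\xi-|\delta|^2/2}.\tag{14}$$
Write $f=f_0+f_1$, where $f_0$ equals $f$ on $[e^{-A},e^A]$ and is continued by its tangents outside this interval. Both pieces are convex and nonnegative. We use three elementary facts.

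(F1) If $R>0$ and $\mathbb ER=1$, then $\mathbb Ef_i(vR)\le f_i(v)-\mathbb E\log R$ for $v>0$ and $i=0,1$. Indeed, equality holds for $f$, and Jensen's inequality applies to the other piece.

(F2) The function $G(v)=vf_0'(v)-f_0(v)$ is $\log v$ clipped to $[-A,A]$, and $f_0\gtrsim\min\{G^2,|G|\}$.

(F3) For $n\in[\frac12,\frac32]$, we have $f_0(u/n)+(n-1)^2\asymp f_0(u)+(n-1)^2$. Indeed, with absolute constants, $f_0(e^r)$ is comparable to $r^2$ for $|r|\le1$, to $e^r$ for $r\ge1$, and to $|r|\wedge A$ for $r\le-1$.

For $1\le k\le k_*$, define
$$c_k=\tfrac h2\theta_k\mathbf 1_{\{h|\theta_k|\le1\}},\qquad n_k=1+c_k,$$
$$H_k=\int n_kf_0(u_k/n_k)\,d\nu_k,\qquad J_k=\int f_1(u_k)\,d\nu_k .$$
By (9), $\int c_k^2\,d\nu_k\lesssim h^2$. Thus (F3) gives
$$H_k+J_k+h^2\asymp\mathcal K_k+h^2.\tag{15}$$
In particular, $H:=\max_{k\le k_*}H_k$ is finite.

**Step 4: a recursion for $H_k$.** Let $L=\alpha\cdot\xi$ and $\hat L=L\mathbf 1_{\{|L|\le1/4\}}$. Put $\ell=\hat L/n_k(x)$. Given $x$, the variable $\ell$ is symmetric and $|\ell|\le1/2$. So $1+\ell$ is a probability density with respect to the law of $\xi$. Set
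$$\tilde n=\mathbb E[n_k(x)+\hat L\mid y],\qquad r_k=\tilde n-n_{k+1}(y),\qquad G_{k+1}=G\big(u_{k+1}(y)/n_{k+1}(y)\big).$$

The function $\Psi(u,n)=nf_0(u/n)$ is jointly convex, and $\partial_n\Psi=-G(u/n)$. We apply in turn convexity in $n$, Jensen's inequality with (14), and (F1) under the density $1+\ell$:
$$\begin{aligned}H_{k+1}&\le\mathbb E\Psi(u_{k+1},\tilde n)+\mathbb E[G_{k+1}r_k]\\&\le\mathbb E\Psi(u_k\Lambda,n_k+\hat L)+\mathbb E[G_{k+1}r_k]\\&\le H_k+\mathbb E[n_k\mathsf C_k]+\mathbb E[G_{k+1}r_k],\end{aligned}\tag{16}$$
where $\mathsf C_k=\mathbb E\big[(1+\ell)\log\frac{1+\ell}\Lambda\mid x\big]\ge0$.

Expand $(1+\ell)\log(1+\ell)$. The odd moments of $\ell$ vanish, so
$$\mathsf C_k\le\mathbb E\big[\tfrac12(\ell-\delta\cdot\xi)^2+C\ell^4\mid x\big]\lesssim|\delta-\alpha|^2+c_k^2|\alpha|^2+|\alpha|^{p/3}.$$
Here we used $(L-\hat L)^2+\hat L^4\lesssim|L|^{p/3}$. By Young's inequality and $|c_k|\le1$, we have $c_k^2|\alpha|^2\le|\alpha|^{p/3}+|c_k|^{p/2}$. Moreover, $\mathbb E|c_k|^{p/2}\lesssim h^{p/2}\le h\tau$. With (12) and (13), we conclude that
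$$\sum_k\mathbb E[n_k\mathsf C_k]\lesssim\varepsilon^2+Th.\tag{17}$$

**Step 5: the cancellation.** By (3) and Lemma 5, both $\rho a$ and its divergence are integrable. Integrating by parts in $z$ and using (3), we get
$$\mathbb E[L\mid y]=\frac{h^2}2\,\frac{\operatorname{div}(\rho a)*\varphi_\sigma}{\nu_{k+1}}(y)=\frac{h^2}2\,\mathbb E\big[(D\theta)^-+g^-\mid y\big],$$
where $\rho a$ is taken at the end of the flow. Therefore $r_k=r_k^{(1)}+r_k^{(2)}+r_k^{(3)}$, with
$$\begin{aligned}r_k^{(1)}&=\mathbb E\big[(c_k-\tfrac h2\theta_k)(x)+\hat L-L\mid y\big]-(c_{k+1}-\tfrac h2\theta_{k+1})(y),\\ r_k^{(2)}&=\tfrac h2\,\mathbb E\big[\theta_k(x)-\theta^-+h(D\theta)^-\mid y\big],\\ r_k^{(3)}&=\tfrac{h^2}2\,\mathbb E[g^-\mid y]+\tfrac h2\big(\mathbb E[\theta^-\mid y]-\theta_{k+1}(y)\big).\end{aligned}$$
We bound the three terms separately.

- The first consists of truncation errors. By (9) and (12), $\|r^{(1)}_k\|_1\lesssim h^{p/2}+\mathbb E|\alpha|^{p/3}\lesssim h\tau$.
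- The second is a Taylor remainder along the flow. By (9), $\|r_k^{(2)}\|_q\lesssim h^3/\gamma_k^2$. These norms add up to $O(h^2T^{-1}\log N)=O(h^{9/8})$.
- By (9) and (10), $\|r_k^{(3)}\|_{p/4}\lesssim h^2+h(\sigma^2/\gamma_k+\sigma^3/\gamma_k^3)$. These norms add up to $O(h)$, since $\sigma^2/\gamma_k^2=N/(k(N-k))$.

With $(q_1,q_2,q_3)=(1,2p/9,p/4)$, the three estimates read
$$\sum_k\|r_k^{(i)}\|_{q_i}\lesssim\tau^{1/q_i}.$$
Each $q_i$ lies in $[1,2]$, so its conjugate exponent $q_i'$ is at least $2$. By (F2), $\|G_{k+1}\|_{q_i'}\lesssim A^{1/q_i}H^{1-1/q_i}$. Summing (16), and using (15), (17) and $A\tau=Th$, we find
$$H\lesssim\varepsilon^2+Th+\sum_{i=1}^3H^{1-1/q_i}(Th)^{1/q_i}.$$
By Young's inequality, $H\lesssim\varepsilon^2+Th$.

**Step 6: large log-ratios.** By (14) and Jensen's inequality, $J_{k+1}\le\mathbb Ef_1(u_k(x)\Lambda)$. Let $\mathsf B_k=\{|\log u_k(x)|>A-1\}$. By (F2), $\mathbb P(\mathsf B_k)\lesssim H/A$.

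Outside $\mathsf B_k$, we have $f_1(u_k\Lambda)\le f(\Lambda)\mathbf 1_{\{|\log\Lambda|\ge1\}}$. Now $\mathbb E[f(\Lambda)\mid x]=|\delta|^2/2$, and $\mathbb E[f(\Lambda)^2\mid x]\lesssim|\delta|^4$ when $|\delta|\le1$. So outside $\mathsf B_k$,
$$\mathbb E[f_1(u_k\Lambda)\mid x]\lesssim\min\{|\delta|^2,|\delta|^4\}\lesssim|\delta-\alpha|^2+|\alpha|^{p/3}.$$

On $\mathsf B_k$, (F1) gives
$$\mathbb E[f_1(u_k\Lambda)\mid x]-f_1(u_k)\le\tfrac12|\delta|^2\le|\delta-\alpha|^2+|\alpha|^2.$$
Split according to whether $|\alpha|^2\le hA$, and use the first bound in (12):
$$\mathbb E\big[|\alpha|^2\mathbf 1_{\mathsf B_k}\big]\le hA\,\mathbb P(\mathsf B_k)+(hA)^{1-p/6}\,\mathbb E|\alpha|^{p/3}\lesssim hH+hA\Big(\frac{h^2}{TA}\Big)^{p/6}.$$
The condition $T\ge T_N$ is equivalent to $TA\ge h^{1/2}$. The last term is therefore at most $hA\tau=Th^2$.

Summing over $k$ with (12) and (13) gives
$$J_{k_*}\lesssim J_1+H+\varepsilon^2+Th\lesssim\varepsilon^2+Th .$$
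By (15), $\mathcal K_{k_*}\lesssim\varepsilon^2+Th$. Together with Step 1, this proves the theorem. ∎

## References

1. M. Gentiloni Silveri, G. Conforti, A. Durmus. Theoretical guarantees in KL for Diffusion Flow Matching. arXiv:2409.08311.
2. M. Gentiloni Silveri, G. Conforti, A. Durmus. Diffusion Flow Matching: dimension-improved KL bounds and Wasserstein guarantees. arXiv:2606.16610.
3. M. S. Albergo, N. M. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.
4. Y. Liu, Y. Chen, R. Hu, L. Huang. Finite-time analysis of discrete-time stochastic interpolants. arXiv:2502.09130.
5. Y. Guan, K. Balasubramanian, S. P. Kasiviswanathan. Counterfactual generation via flow matching: coupling-sensitive end-to-end rates. arXiv:2610.01193.
6. Z. Han. Displacement moments and path–terminal separation in Brownian interpolant sampling. arXiv:2610.37413.
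7. N. Jain, T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306.
8. W. Mou, N. Flammarion, M. J. Wainwright, P. L. Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. *Bernoulli* 28, 2022.
9. Z. Liu, J. Olszewski, J. Xu. Potential flow, stress, and straightness in flow matching: Euler error on Gaussian-mixture targets. arXiv:2611.18343.
10. C. Tao, S.-K. Choi. On the role of strain and vorticity in numerical integration error for flow matching. arXiv:2605.06680.
11. D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications* 8, 1990.
12. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.
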